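\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\xb}{\mathbf x}\newcommand{\wb}{\mathbf w}\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}\newcommand{\Wb}{\mathbf W}\newcommand{\Ib}{\mathbf I}
\newcommand{\btheta}{\bm\theta}\newcommand{\bmu}{\bm\mu}\newcommand{\bxi}{\bm\xi}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}\newcommand{\cE}{\mathcal E}\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\dist}{\mathrm{dist}}

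\title{\huge Benign Overfitting in Adversarially Robust Deep Networks: Almost Every Interpolator Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is known to overfit label noise benignly for linear classifiers and two-layer networks when the dimension $d$ far exceeds the sample size $n$. We prove that it does so for fully connected ReLU networks of any fixed depth, also when $n\gg d$, and that the adversary is the cause. The data are Gaussian mixtures with any fraction $\eta<1/2$ of flipped labels. All layers follow gradient flow on the $\ell_2$ adversarial loss of radius $\epsilon\gg\sqrt{\log(nd)}$, with vanishing weight decay and noise, and we determine the long-time limit for a broad range of widths. If $n\epsilon^2\gg d\log(nd)$, the network robustly fits every noisy label, and its adversarial risk tends to the optimal value $\eta$ at all radii up to $(1-o(1))\epsilon$. If $n\epsilon^2\ll d$, on two well-separated clusters, the radius that survives at test time drops to $(1-2\eta)\epsilon$. Without the adversary, the same dynamics on a two-layer network do not overfit benignly at all. The proof computes the Gaussian volume of the robust interpolators. In the first regime it is $\exp(-(2\eta+o(1))n\epsilon^2)$, and a Blaschke--Santal\'o inequality shows that only benign classifiers can reach this exponent.
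\end{abstract}

\section{Introduction}\label{sec:intro}

Large neural networks can fit training sets that contain many wrong labels and still predict well \citep{zhang2017}. When the population risk
\begin{align*}
R_0(f)=\PP_{(\xb,y)\sim\mathcal D}[\,yf(\xb)\le0\,]
\end{align*}
of such an interpolator approaches the noise level, the overfitting is called benign \citep{bartlett2020,chatterji2021}. The usual explanation is that the optimizer selects a special interpolator, such as the one of maximum margin. Some selection appears to be needed: \citet{harel2024} proved that a random interpolating deep threshold network has a risk that stays a constant above the noise level.

Neural networks are also easy to fool with small changes of the input \citep{szegedy2014}. The standard defense is adversarial training \citep{madry2018}, which charges each example the worst loss in a ball $\cB_\epsilon(\xb_i)$ around it. Its success is measured by the adversarial risk
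\begin{align*}
R_r(f)=\PP_{(\xb,y)\sim\mathcal D}\big[\,\exists\,\xb'\in\cB_r(\xb):\ yf(\xb')\le0\,\big].
\end{align*}
Here overfitting looks more dangerous, because a wrong label has to be memorized on a whole ball. Experiments show that it can hurt robustness \citep{rice2020}. Nevertheless, \citet{chen2023} proved that adversarially trained linear classifiers overfit benignly on sub-Gaussian mixtures, and they asked for an extension to neural networks. \citet{wang2024} gave one for two-layer networks. Both results concern two clusters in a dimension much larger than the sample size, where a linear rule already fits the noise. They leave open what happens when the network is deep, or when it needs its nonlinearity to memorize.

We answer this question for the long-time limit of noisy gradient flow. No special interpolator needs to be selected, because almost every network that fits the data \emph{robustly} is benign. Our contributions are as follows.
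\begin{itemize}[leftmargin=2em]
\item We prove benign overfitting in adversarial training for ReLU networks of any fixed depth with all layers trained (Theorem~\ref{thm:main}). The result covers every noise level $\eta<1/2$, clusters that are not linearly separable, and sample sizes that are arbitrarily large powers of $d$. The radius of robustness at test time is $(1+o(1))\epsilon$, and for two clusters it can be arbitrarily close to the best possible.
\item We identify where robust overfitting begins. With $n\ll d/\epsilon^2$ examples the standard risk is still optimal, but the radius at test time is $(1-2\eta+o(1))\epsilon$ (Theorem~\ref{thm:few}).
\item We show that the adversary is responsible. With $\epsilon=0$, the same two-layer network and dynamics have a constant excess risk (Theorem~\ref{thm:std}).
\item For small constant $\eta$, we extend the risk bound to non-Gaussian clusters and to label noise that depends arbitrarily on the input (Theorem~\ref{thm:general}).
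\end{itemize}
These results describe the limit of long training, and we do not bound the time needed to reach it.

\textbf{Notation.} Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\cB_r(\xb)$ is the closed Euclidean ball. We write $\sigma(z)=z_+=\max\{z,0\}$ and $\ell=\log(nd)$. The standard Gaussian measure on $\RR^d$ is $\gamma$, relative entropy is $\KL$, and $W_2$ is the quadratic Wasserstein distance. Limits are taken as $n\to\infty$, and $a\ll b$ means $a=o(b)$. ``With high probability'' means with probability $1-o(1)$. The letters $c,C$ denote positive constants.

\section{Related Work}\label{sec:related}

\textbf{Adversarial Training.} \citet{gao2019} and \citet{zhang2020} proved that wide networks reach a small adversarial training loss. \citet{javanmard2022} computed the risks of adversarially trained linear classifiers when $d$ is proportional to $n$. \citet{sanyal2021}, \citet{paleka2023}, \citet{hao2024} and \citet{peng2026} gave conditions under which interpolating noise destroys robustness. \citet{lili2023} studied how a small standard risk can coexist with robust overfitting.

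\textbf{Benign Overfitting.} Beyond \citet{chen2023} and \citet{wang2024}, benign overfitting under adversarial training has been studied for vision transformers \citep{zhang2026}. \citet{shi2024} showed by approximation theory that overfitted deep networks with good robust generalization exist. Our concern is whether they are typical, and whether training leads to them.

\textbf{Typical Interpolators.} Computing the volume of the interpolating weights goes back to \citet{gardner1988}; see \citet{chen2026} for recent work on the abundance of good interpolators. \citet{buzaglo2024} showed that random interpolating networks generalize on noiseless data from a narrow teacher. With independent label noise, shortest programs \citep{manoj2023} and smallest or random threshold networks \citep{harel2024} have risk close to $2\eta(1-\eta)$ rather than $\eta$. We borrow from this line of work the idea of bounding a volume from below by disconnecting unused neurons.

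\textbf{Isoperimetry and Robustness.} \citet{bubeck2021b} used concentration of measure to show that smooth interpolation of noise needs many parameters, and noted that smoothness improves generalization bounds. \citet{vonberg2026} carried this over to classifiers through the signed distance to the decision boundary, which we also use. Memorizing a group of examples with one neuron is an idea of \citet{bubeck2021a}. These works determine costs up to constants or logarithms. Our main theorem depends on the exact constant, which comes from an inequality of \citet{fathi2018}.

\section{Problem Setting and Preliminaries}\label{sec:setting}

There are $K$ clusters, with weights $\pi_k\ge\pi_{\min}>0$, means $\bmu_k\in\RR^d$ satisfying $\|\bmu_k\|\le\sqrt d$, and clean labels $\tilde y_k\in\{\pm1\}$. Both labels occur. To draw $(\xb,y)\sim\mathcal D$, pick $k$ with probability $\pi_k$, set $\xb=\bmu_k+\bxi$ with $\bxi\sim\gamma$, and obtain $y$ by flipping $\tilde y_k$ independently with probability $\eta\in(0,1/2)$. Every classifier has $R_r\ge R_0\ge\eta$. The \emph{two-cluster model} has means $\pm\bmu$ with clean labels $\pm1$. It is the Gaussian model of \citet{chen2023}.

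The training set consists of $n$ independent examples $(\xb_i,y_i)$, with $\xb_i=\bmu_{k_i}+\bxi_i$. Let $\cC_k$ and $\cN_k$ be the indices of the clean and of the flipped examples in cluster $k$, and let $\cN=\bigcup_k\cN_k$.

The classifier is a fully connected network of depth $H\ge2$ and width $m$:
\begin{align}\label{eq:net}
f_{\btheta}(\xb)=\Wb_H\,\sigma\big(\Wb_{H-1}\cdots\sigma(\Wb_1\bar\xb)\big),\qquad \bar\xb=(\xb/\sqrt d,\,1).
\end{align}
Here $\Wb_1\in\RR^{m\times(d+1)}$, $\Wb_H\in\RR^{1\times m}$, the other matrices are $m\times m$, and $\btheta$ collects all entries. We use the adversarial exponential loss
\begin{align*}
L(\btheta)=\sum_{i=1}^n\ \max_{\xb\in\cB_\epsilon(\xb_i)}\exp\big(-y_if_{\btheta}(\xb)\big).
\end{align*}
The set of \emph{robust interpolators} is
\begin{align*}
\cI=\{\btheta:\ y_if_{\btheta}>0\text{ on }\cB_\epsilon(\xb_i)\text{ for all }i\in[n]\}.
\end{align*}
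Note that $L\ge1$ outside $\cI$. Training follows gradient flow with weight decay and noise:
\begin{align}\label{eq:sde}
\mathrm d\btheta_t=-\big(\nabla L(\btheta_t)+\lambda\btheta_t\big)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm d\mathbf B_t,\qquad\lambda=(nd)^{-A},
\end{align}
where $\mathbf B_t$ is a standard Brownian motion and $A\ge1$ is arbitrary. The loss is locally Lipschitz, and we set $\nabla L=\mathbf 0$ on the null set where it is not differentiable.

The quantities $K,\pi_k,\eta,H,A$ are constants, while $d,m,\epsilon,\bmu_k$ may depend on $n$. We say that a property holds \emph{in the long run} if, for every initial point,
\begin{align*}
\lim_{t\to\infty}\PP(\btheta_t\text{ has the property})=1-o(1).
\end{align*}
The probability is over the sample and the Brownian motion. We write $\Pi$ for the standard Gaussian measure on the parameters. Since $\cI$ is a cone, $\Pi(\cI)$ is also the fraction of the unit sphere that $\cI$ occupies.

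\begin{definition}\label{def:radius}
A classifier $f$ has \emph{test radius $\tau$ with accuracy $\delta$} if
\begin{align*}
R_r(f)&\le\eta+\exp\big(-(\tau-\delta-r)^2/2\big)&&\text{for all }0\le r\le\tau-\delta,\\
R_r(f)&\ge1-2\exp\big(-(r-\tau-\delta)^2/2\big)&&\text{for all }r\ge\tau+\delta.
\end{align*}
\end{definition}
Thus the adversarial risk is nearly optimal below the test radius and nearly one above it.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{as:sep}
For some constant $c_0\in(0,1]$, each mean with clean label $-1$ is at distance at least $2(1+c_0)\epsilon$ from the convex hull of the means with clean label $+1$.
\end{assumption}
This allows arrangements such as XOR. In the two-cluster model it reads $\epsilon\le\|\bmu\|/(1+c_0)$. That range is essentially the largest possible, since an adversary of radius $\|\bmu\|$ can make the two clusters coincide.

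\begin{assumption}\label{as:scale}
The radius and the sample size satisfy $\ell\ll\epsilon^2\ll d$ and $n\epsilon^2\gg d\ell$.
\end{assumption}
The radius is large compared with the standard deviation of one coordinate and small compared with the norm of an input. The only upper limit on the sample size is $\log n\ll\epsilon^2$.

\begin{assumption}\label{as:width}
The width satisfies $n\epsilon^2/d\ll m\ll n\epsilon^2/\ell$.
\end{assumption}
Under Assumption~\ref{as:scale}, the choice $m=n$ is always allowed. Every allowed network has more than $md\gg n\epsilon^2\gg n$ parameters.

\begin{theorem}[Benign Overfitting of Adversarial Training]\label{thm:main}
Suppose that Assumptions~\ref{as:sep}--\ref{as:width} hold, and fix $\alpha\in(0,1)$. In the long run, $f_{\btheta_t}$ robustly interpolates the training set and has test radius $\epsilon$ with accuracy $\alpha\epsilon$. In particular,
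\begin{align}\label{eq:risk}
R_r(f_{\btheta_t})\le\eta+\exp\Big(-\tfrac12\big((1-\alpha)\epsilon-r\big)^2\Big)\qquad\text{for all }0\le r\le(1-\alpha)\epsilon .
\end{align}
Moreover, with high probability,
\begin{align}\label{eq:volume}
\Pi(\cI)=\exp\big(-(2\eta+o(1))\,n\epsilon^2\big),
\end{align}
and all of $\cI$, except for a fraction at most $e^{-cn\epsilon^2}$ of its volume, has this test radius and accuracy.
\end{theorem}

\begin{remark}
Taking $r=0$ gives a standard risk of at most $\eta+e^{-(1-o(1))\epsilon^2/2}$. To obtain optimal adversarial risk at radius $r$, it suffices to train with a radius larger than $r$ by any fixed factor above one. In the two-cluster model this reaches any fixed fraction of $\|\bmu\|$.
\end{remark}

\begin{remark}
No affine classifier robustly interpolates in this regime. It would have to keep the average clean input and the average flipped input of a cluster $2\epsilon$ apart, whereas their distance is of order $\sqrt{d/n}\ll\epsilon$. The memorization in Theorem~\ref{thm:main} is therefore nonlinear.
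\end{remark}

\begin{remark}
Our proof of the upper bound in \eqref{eq:volume} uses nothing about the architecture. It holds for every probability measure on classifiers that is chosen before the data. Hence Gaussian ReLU networks put the largest possible mass on robust interpolators, to first order in the exponent. Any other measure with this property is benign in the same sense.
\end{remark}

The next theorem shows that the condition on the sample size is necessary, up to its logarithm.

\begin{theorem}[Robust Overfitting with Few Examples]\label{thm:few}
In the two-cluster model, suppose that $\epsilon^2\gg\ell$, that $n\epsilon^2\ll d\ll n\|\bmu\|^2$, and that $2\le m\ll n\epsilon^2/\ell$. Fix $\alpha>0$. In the long run, $f_{\btheta_t}$ robustly interpolates the training set and has test radius $(1-2\eta)\epsilon$ with accuracy $\alpha\epsilon$. With high probability, $\Pi(\cI)=\exp(-(2\eta(1-\eta)+o(1))n\epsilon^2)$.
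\end{theorem}

\begin{remark}
At a radius such as $(1-\eta)\epsilon$, these networks have zero adversarial training error and adversarial risk $1-o(1)$, although their standard risk is $\eta+o(1)$. So one model exhibits both robust and benign overfitting, on the two sides of $n\approx d/\epsilon^2$.
\end{remark}

We now remove the adversary from training.

\begin{theorem}[Standard Training Is Not Benign]\label{thm:std}
Let $\epsilon=0$, $H=2$, $n\le d^A$ and $m\ge n\ell^3$. There are constants $c,C>0$ such that, in the long run, $f_{\btheta_t}$ interpolates the training set and
\begin{align*}
R_0(f_{\btheta_t})\ge\eta+c,\qquad R_r(f_{\btheta_t})\ge1-e^{-(r-C)^2/2}\quad\text{for all }r\ge C.
\end{align*}
\end{theorem}

\begin{remark}
Take two clusters with $\|\bmu\|=2d^{1/4}$, and let $n=d^2$, $H=A=2$ and $m=\lceil n\ell^3\rceil$. Training with $\epsilon=0$ leaves a constant excess standard risk. Training with $\epsilon=d^{1/4}$ leaves at most $e^{-(1-o(1))\sqrt d/2}$. Forcing the network to memorize each wrong label on a large ball improves its accuracy on unperturbed data.
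\end{remark}

When the noise level is small, the risk bound needs neither Gaussian clusters nor independent flips.

\begin{theorem}[General Clusters and Label Noise]\label{thm:general}
Modify the data model as follows. Given the cluster, $\bxi$ is centered, satisfies $\EE\|\bxi\|^2\ge\kappa d$ for a constant $\kappa\in(0,1]$, and obeys
\begin{align}\label{eq:conc}
\EE\exp\big(s(\varphi(\bxi)-\EE\varphi(\bxi))\big)\le e^{s^2/2}\qquad\text{for all $s\in\RR$ and all $1$-Lipschitz }\varphi .
\end{align}
The label $y$ may depend on $(k,\xb)$ in any way, subject to $\PP(y\ne\tilde y_k)\le\eta$. Suppose that Assumptions~\ref{as:sep}--\ref{as:width} hold, that $m\ge n$, and that $\eta\le\kappa\pi_{\min}\alpha^2/100$ for a constant $\alpha\in(0,1)$. Then, in the long run, $f_{\btheta_t}$ robustly interpolates the training set and satisfies \eqref{eq:risk}.
\end{theorem}

Condition \eqref{eq:conc} holds for $\gamma$, for its images under $1$-Lipschitz maps, and for $1$-strongly log-concave laws \citep{ledoux2001}. It implies that each one-sided deviation of $\varphi(\bxi)$ from its mean by at least $s\ge0$ has probability at most $e^{-s^2/2}$.

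\section{Proof Outline of the Main Results}\label{sec:proof}

We compare two volumes: that of all robust interpolators, and that of the robust interpolators with a wrong test radius. The four lemmas below are proved in Appendix~\ref{app:proofs}.

\noindent\textbf{Long-run law of the training dynamics.} The first lemma reduces training to this comparison.

\begin{lemma}\label{lem:gibbs}
Let $\cS$ be a Borel set of parameters and let $0\le\Lambda\ll nd$. Suppose that, with high probability, $\Pi(L\le\lambda)\ge e^{-\Lambda}$ and $\Pi(\cI\cap\cS)\le e^{-\Lambda-n}$. Then $\btheta_t\in\cI\setminus\cS$ in the long run.
\end{lemma}

\noindent\textbf{Distance to the decision boundary.} With high probability both labels occur in the sample, so we need only consider functions $f$ that take both signs. For such $f$, define
\begin{align*}
\rho_k(\xb)=\dist\big(\xb,\{\tilde y_kf\le0\}\big)-\dist\big(\xb,\{\tilde y_kf>0\}\big),\qquad
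\tau_k(f)=\EE\big[\rho_k(\xb)\mid\text{cluster }k\big].
\end{align*}
The signed distance $\rho_k$ is $1$-Lipschitz however irregular $f$ is. Hence the $K$ numbers $\tau_k(f)$ control the risk at all radii.

\begin{lemma}\label{lem:radius}
If $\tau\ge0$ and $|\tau_k(f)-\tau|\le\delta$ for all $k$, then $f$ has test radius $\tau$ with accuracy $\delta$. The first inequality of Definition~\ref{def:radius} needs only $\tau_k(f)\ge\tau-\delta$ for all $k$, and also holds in the model of Theorem~\ref{thm:general}.
\end{lemma}

\noindent\textbf{The cost of robust interpolation.} We next bound the probability that a \emph{fixed} classifier robustly fits the sample. For $\vartheta\in(0,\infty]$, define the event
\begin{align*}
\cE_\vartheta=\Big\{\Big\|\frac1{|\cC_k|}\sum_{i\in\cC_k}\bxi_i\Big\|\le\vartheta\ \text{ for all }k\Big\}.
\end{align*}

\begin{lemma}\label{lem:cost}
In the Gaussian model, condition on all $k_i$ and $y_i$, and suppose that all $\cC_k$ and $\cN_k$ are nonempty. For every $\btheta$ there are $D_k,D_k'\ge0$ such that
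\begin{align*}
\PP(\btheta\in\cI,\ \cE_\vartheta)\le\exp\Big(-\sum_k\big(|\cC_k|D_k+|\cN_k|D_k'\big)\Big)
\end{align*}
and, with $\tau_k=\tau_k(f_{\btheta})$,
\begin{align}
&2D_k\ge(\epsilon-\tau_k)_+^2,\qquad 2D_k'\ge(\epsilon+\tau_k)_+^2,\label{eq:tal}\\
&2D_k+2D_k'\ge(2\epsilon-\vartheta)_+^2.\label{eq:san}
\end{align}
\end{lemma}

The clean and the flipped inputs of a cluster have the same law, yet they must fall into two sets that are $2\epsilon$ apart. The inequalities \eqref{eq:tal} would let the two groups share this distance by deviating in opposite directions. Inequality \eqref{eq:san} says that sharing saves nothing once the clean inputs are centered. It is then cheapest to charge everything to the smaller group, so the clean inputs look like test inputs. This is where $\eta<1/2$ enters.

\noindent\textbf{Volume of the robust interpolators.} Gaussian networks attain these costs.

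\begin{lemma}\label{lem:volume}
With high probability $\Pi(L\le\lambda)\ge e^{-\Lambda}$, where
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\Lambda=(2\eta+o(1))n\epsilon^2$ under the conditions of Theorem~\ref{thm:main};
\item $\Lambda=(2\eta(1-\eta)+o(1))n\epsilon^2$ under those of Theorem~\ref{thm:few};
\item $\Lambda=C_1n$, for a constant $C_1$, under those of Theorem~\ref{thm:std};
\item $\Lambda=(20\eta/\kappa+o(1))n\epsilon^2$ under those of Theorem~\ref{thm:general}.
\end{enumerate}
\end{lemma}

\noindent\textbf{Finalizing the proof.} Let $\cS$ be a deterministic Borel set and let $\cE$ be an event of high probability. By Fubini's theorem and Markov's inequality, with high probability,
\begin{align}\label{eq:first}
\Pi(\cI\cap\cS)\le e^n\sup_{\btheta\in\cS}\PP(\btheta\in\cI,\ \cE).
\end{align}
In the first three proofs we condition on all $k_i$ and $y_i$. By the law of large numbers we may assume that $|\cC_k|=(1+o(1))(1-\eta)\pi_kn$ and $|\cN_k|=(1+o(1))\eta\pi_kn$. Lemma~\ref{lem:cost} then gives, uniformly in $\btheta$,
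\begin{align}\label{eq:psi}
\PP(\btheta\in\cI,\ \cE_\vartheta)\le\exp\Big(-(1-o(1))\,n\sum_k\pi_k\psi_k\Big),\qquad\psi_k=(1-\eta)D_k+\eta D_k'.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\vartheta=(\epsilon^2d/n)^{1/4}$, so that $\sqrt{d/n}\ll\vartheta\ll\epsilon$. The averages that define $\cE_\vartheta$ have expected squared norm $O(d/n)$. Hence $\cE_\vartheta$ has high probability.

Write $\psi_k=\eta(D_k+D_k')+(1-2\eta)D_k$. By \eqref{eq:tal} and \eqref{eq:san},
\begin{align*}
\psi_k\ge(2\eta-o(1))\epsilon^2+\frac{1-2\eta}2(\epsilon-\tau_k)_+^2,\qquad\psi_k\ge\frac\eta2(\epsilon+\tau_k)_+^2 .
\end{align*}
Let $\cS$ be the set of $\btheta$ with $|\tau_k(f_{\btheta})-\epsilon|>\alpha\epsilon$ for some $k$. For that $k$, one of the two bounds gives
\begin{align*}
\psi_k\ge(2\eta+c_1-o(1))\epsilon^2,\qquad c_1=\min\{(1-2\eta)\alpha^2/2,\ 2\eta\alpha\}.
\end{align*}
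Apply \eqref{eq:first} and \eqref{eq:psi} to the whole parameter space and to $\cS$. Since $n\ll n\epsilon^2$, with high probability
\begin{align*}
\Pi(\cI)\le e^{-(2\eta-o(1))n\epsilon^2},\qquad\Pi(\cI\cap\cS)\le e^{-(2\eta+\pi_{\min}c_1-o(1))n\epsilon^2}.
\end{align*}
Lemma~\ref{lem:volume}(a) gives $\Pi(\cI)\ge\Pi(L\le\lambda)\ge e^{-(2\eta+o(1))n\epsilon^2}$. This proves \eqref{eq:volume} and shows that $\Pi(\cI\cap\cS)/\Pi(\cI)\le e^{-cn\epsilon^2}$. Since $n\epsilon^2\ll nd$, Lemma~\ref{lem:gibbs} gives $\btheta_t\in\cI\setminus\cS$ in the long run. By Lemma~\ref{lem:radius}, all networks in $\cI\setminus\cS$ have the stated test radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The claim is stronger for smaller $\alpha$, so assume $\alpha\le2\eta$. Put $\tau_*=(1-2\eta)\epsilon$ and take $\vartheta=\infty$. By \eqref{eq:tal}, $\psi_k\ge F(\tau_k)$ for the convex function
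\begin{align*}
F(\tau)=\tfrac12(1-\eta)(\epsilon-\tau)_+^2+\tfrac12\eta(\epsilon+\tau)_+^2 .
\end{align*}
On $[-\epsilon,\epsilon]$ we have $F(\tau)=2\eta(1-\eta)\epsilon^2+(\tau-\tau_*)^2/2$, and this interval contains $\tau_*\pm\alpha\epsilon$. By convexity, $F\ge2\eta(1-\eta)\epsilon^2$ everywhere, and $F(\tau)$ exceeds this value by at least $\alpha^2\epsilon^2/2$ when $|\tau-\tau_*|>\alpha\epsilon$. Let $\cS$ be the set of $\btheta$ with $|\tau_k(f_{\btheta})-\tau_*|>\alpha\epsilon$ for some $k$. By \eqref{eq:first} and \eqref{eq:psi}, with high probability
\begin{align*}
\Pi(\cI)\le e^{-(2\eta(1-\eta)-o(1))n\epsilon^2},\qquad\Pi(\cI\cap\cS)\le e^{-(2\eta(1-\eta)+\pi_{\min}\alpha^2/2-o(1))n\epsilon^2}.
\end{align*}
Lemmas~\ref{lem:volume}(b), \ref{lem:gibbs} and \ref{lem:radius} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
Let $\cS$ be the set of $\btheta$ such that $\PP(yf_{\btheta}(\bmu_k+\bxi)>0)\le c_2$ for some $k$ and some fixed $y\in\{\pm1\}$. At least $\eta\pi_{\min}n/2$ examples have cluster $k$ and label $y$. So, for a small enough constant $c_2$, every $\btheta\in\cS$ has
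\begin{align*}
\PP(\btheta\in\cI)\le c_2^{\eta\pi_{\min}n/2}\le e^{-(C_1+2)n}.
\end{align*}
By \eqref{eq:first} and Lemmas~\ref{lem:volume}(c) and \ref{lem:gibbs}, $\btheta_t\in\cI\setminus\cS$ in the long run.

Outside $\cS$, each sign is taken on a set of probability at least $c_2$ in each cluster. This gives $R_0\ge\eta+(1-2\eta)c_2$. The distance to such a set is $1$-Lipschitz and vanishes with probability at least $c_2$. By \eqref{eq:conc} its mean is at most $C=\sqrt{2\log(1/c_2)}$. Hence, whatever the test label is, the opposite sign occurs within distance $r\ge C$ with probability at least $1-e^{-(r-C)^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cE$ be the event that $|\cC_k|\ge\pi_kn/2$ for all $k$. It has high probability because $\eta\le\pi_{\min}/100$. Let $\cS$ be the set of $\btheta$ with $\tau_k(f_{\btheta})<(1-\alpha)\epsilon$ for some $k$, and fix such $\btheta$ and $k$. By \eqref{eq:conc}, an example belongs to cluster $k$ and has $\rho_k\ge\epsilon$ with probability at most $e^{-\alpha^2\epsilon^2/2}$. On $\{\btheta\in\cI\}\cap\cE$, at least $\pi_kn/2$ examples do so. A union bound over subsets of $[n]$ gives
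\begin{align*}
\PP(\btheta\in\cI,\ \cE)\le2^n\exp(-\pi_{\min}\alpha^2n\epsilon^2/4).
\end{align*}
Since $20\eta/\kappa\le\pi_{\min}\alpha^2/5$, the claim follows from \eqref{eq:first} and Lemmas~\ref{lem:volume}(d), \ref{lem:gibbs} and \ref{lem:radius}.
\end{proof}

\section{Conclusions and Future Work}

We have shown that robust interpolation of noisy labels is typically benign in deep ReLU networks, including cases where plain interpolation is not. We have also determined how much of the training radius survives at test time: all of it when $n\epsilon^2\gg d\log(nd)$, and a fraction $1-2\eta$ for two well-separated clusters when $n\epsilon^2\ll d$.

The noise in \eqref{eq:sde} is essential to our argument, and the convergence may take exponential time. Whether noiseless gradient descent behaves in the same way within polynomially many steps remains open. We have also not determined the risk at exactly $r=\epsilon$ in Theorem~\ref{thm:main}, the transition at $n\epsilon^2\asymp d$, or the behavior of wider networks and of $\ell_\infty$ perturbations.

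\appendix

\section{Comparison with Chen et al.\ (2023) and Harel et al.\ (2024)}

\citet{chen2023} study a linear classifier on two clusters. They assume a bounded radius, a small noise level and $d\ge C\max\{n\|\bmu\|^2,n^2\log n\}$. They cover noiseless gradient descent, $\ell_p$ perturbations and general sub-Gaussian coordinates, which we do not. Theorem~\ref{thm:main} concerns the complementary regime in which no linear classifier fits the data robustly, so neither result contains the other.

\citet{harel2024} study standard interpolation by networks with binary weights on a discrete domain. There the total cost of memorization is of order $n$, which is too little to confine the errors to a set of vanishing probability. Theorem~\ref{thm:std} rests on the same obstruction. Robust memorization costs about $2\epsilon^2$ per flipped label, and at that cost the errors lie far from typical inputs.

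\section{Proof of Key Technical Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gibbs}}
\begin{proof}
Fix the sample and let $M_i=\min_{\cB_\epsilon(\xb_i)}y_if_{\btheta}$. By homogeneity, $L(s\btheta)=\sum_i\exp(-s^HM_i)$ for $s>0$. Wherever $L$ is differentiable, this gives
\begin{align*}
\langle\btheta,\nabla L(\btheta)\rangle=-H\sum_iM_ie^{-M_i}\ge-Hn .
\end{align*}
So Lemma~\ref{lem:erg} applies to $U=L+\lambda\|\btheta\|^2/2$. The law of $\btheta_t$ converges on every Borel set to
\begin{align*}
Q(\mathrm d\btheta)=Z^{-1}e^{-L(\btheta)/\lambda}\,\Pi(\mathrm d\btheta).
\end{align*}
On the event in the statement, $Z\ge e^{-1}\Pi(L\le\lambda)\ge e^{-1-\Lambda}$. Since $L\ge1$ outside $\cI$ and $1/\lambda\ge nd$,
\begin{align*}
Q(\cI^c)\le e^{1+\Lambda-nd}=o(1),\qquad Q(\cI\cap\cS)\le e^{1-n}=o(1).
\end{align*}
Averaging over the sample and using dominated convergence proves the lemma.
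\end{proof}

\subsection{Proof of Lemma~\ref{lem:radius}}
\begin{proof}
Let $\xb$ come from cluster $k$. If $\rho_k(\xb)>r$, then $\tilde y_kf>0$ on $\cB_r(\xb)$, and an error requires a flipped label. For $r\le\tau-\delta$, \eqref{eq:conc} gives $\PP(\rho_k(\xb)\le r)\le e^{-(\tau-\delta-r)^2/2}$. Averaging over $k$ proves the first inequality.

If $|\rho_k(\xb)|<r$, then $\cB_r(\xb)$ meets both $\{\tilde y_kf\le0\}$ and $\{\tilde y_kf>0\}$, so there is an error for either label. Since $|\tau_k|\le\tau+\delta$, we have $\PP(|\rho_k(\xb)|\ge r)\le2e^{-(r-\tau-\delta)^2/2}$ for $r\ge\tau+\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
We use the conditioning argument of \citet{marton1996}. Let $E=\{\btheta\in\cI\}\cap\cE_\vartheta$. We may assume that $\PP(E)>0$. Let $\nu$ be the law of $(\bxi_1,\dots,\bxi_n)$ given $E$. Its density with respect to $\gamma^{\otimes n}$ is bounded, so all moments and entropies below are finite.

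The event $E$ is invariant under permutations within each $\cC_k$ and each $\cN_k$. Thus under $\nu$ all $\bxi_i$ with $i\in\cC_k$ have a common law $\nu_k$, and all $\bxi_i$ with $i\in\cN_k$ have a common law $\nu_k'$. Put $D_k=\KL(\nu_k\|\gamma)$ and $D_k'=\KL(\nu_k'\|\gamma)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
\begin{align*}
-\log\PP(E)=\KL(\nu\|\gamma^{\otimes n})\ge\sum_k\big(|\cC_k|D_k+|\cN_k|D_k'\big).
\end{align*}

Let $\varphi(\bxi)=\rho_k(\bmu_k+\bxi)$. Robust interpolation forces $\varphi\ge\epsilon$ almost surely under $\nu_k$, and $\varphi\le-\epsilon$ almost surely under $\nu_k'$. The mean of $\varphi$ under $\gamma$ is $\tau_k$. Since $\varphi$ is $1$-Lipschitz,
\begin{align*}
W_2(\nu_k,\gamma)\ge\epsilon-\tau_k,\qquad W_2(\nu_k',\gamma)\ge\epsilon+\tau_k,\qquad W_2(\nu_k,\nu_k')\ge2\epsilon .
\end{align*}
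The first two bounds and Lemma~\ref{lem:fathi}, with $\gamma$ as the centered measure, give \eqref{eq:tal}.

Let $\mathbf z$ be the mean of $\nu_k$. It equals the $\nu$-expectation of $|\cC_k|^{-1}\sum_{i\in\cC_k}\bxi_i$, so $\|\mathbf z\|\le\vartheta$. Let $\nu_k^\circ$ be the translate of $\nu_k$ by $-\mathbf z$. Translation preserves differential entropy, and here it lowers the second moment by $\|\mathbf z\|^2$. Hence $\KL(\nu_k^\circ\|\gamma)=D_k-\|\mathbf z\|^2/2\le D_k$. The triangle inequality gives $W_2(\nu_k^\circ,\nu_k')\ge2\epsilon-\vartheta$. Lemma~\ref{lem:fathi}, applied to the centered measure $\nu_k^\circ$ and to $\nu_k'$, gives \eqref{eq:san}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}

We call the sets $\cB_\epsilon(\xb_i)$ the \emph{training balls}. In all four settings $\max_i\|\xb_i\|\le3\sqrt d$ with high probability, and we assume this throughout. We first convert a random two-layer network that fits the data into a volume bound for the deep network.

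\begin{lemma}\label{lem:embed}
Let $\ell\ll\epsilon^2\ll d$ and $2\le m\le nd$. Fix the sample and a constant $\zeta>0$. Consider
\begin{align*}
g(\xb)=\sum_ja_j\,\sigma\big(\langle\wb_j,\xb\rangle/\sqrt d+b_j\big)
\end{align*}
with at most $m$ terms and with deterministic $a_j=O(1)$ and $b_j=O(\sqrt d)$. Suppose that $J_0$ of the $\wb_j$ are deterministic with norm at most $\sqrt d$, and that the others are independent $N(\ub_j,\Ib)$ vectors with $\|\ub_j\|\le\sqrt d$. If, with high probability, $y_ig\ge\zeta\epsilon$ on $\cB_\epsilon(\xb_i)$ for all $i$, then
\begin{align*}
-\log\Pi(L\le\lambda)\le\frac{1+o(1)}2\Big(\sum_j\|\ub_j\|^2+\sum_jb_j^2\Big)+O\big((J_0d+m)\ell\big).
\end{align*}
\end{lemma}

\begin{proof}
We define a product measure $\widetilde\Pi$ on the parameters. To \emph{pin} an entry at $z$ means to draw it uniformly from $[z-\iota,z+\iota]$, where $\iota=(nd)^{-C_2}$ for a large constant $C_2$.

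Use the vectors $(\wb_j,b_j)$ as rows of $\Wb_1$. The biases and the deterministic $\wb_j$ are pinned, and the other $\wb_j$ keep their Gaussian laws. Let $\mathbf a\in\RR^m$ have entries $\sqrt\ell\,a_j$ at these rows and zeros elsewhere. If $H=2$, pin $\Wb_2$ at $\mathbf a^\top$. If $H\ge3$, pin the first two rows of $\Wb_2$ at $\mathbf a^\top$ and $-\mathbf a^\top$, the first two rows of each of $\Wb_3,\dots,\Wb_{H-1}$ at $\mathbf e_1^\top$ and $\mathbf e_2^\top$, and $\Wb_H$ at $(\mathbf e_1-\mathbf e_2)^\top$. All remaining entries are standard Gaussian.

If every pinned entry equals its center, then $f_{\btheta}=\sqrt\ell\,g$ regardless of the remaining entries, because $\sigma(z)-\sigma(-z)=z$. With high probability all entries are at most $nd$ in absolute value. Also $\|\bar\xb\|\le5$ on the training balls. Replacing the pinned entries by their centers, one layer at a time, therefore changes $f_{\btheta}$ on these balls by at most $(nd)^{O(H)}\iota$. This is at most $1$ if $C_2$ is large. Since $\epsilon\gg\sqrt\ell$,
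\begin{align*}
y_if_{\btheta}\ge\zeta\epsilon\sqrt\ell-1\ge(A+1)\ell\ge\log(n/\lambda)\qquad\text{on }\cB_\epsilon(\xb_i).
\end{align*}
Thus $\widetilde\Pi(L\le\lambda)=1-o(1)$.

An entry pinned at $z$ contributes $z^2/2+O(\ell)$ to $\KL(\widetilde\Pi\|\Pi)$. There are $O(J_0d+m)$ such entries. Apart from the biases, their squared centers sum to $O(J_0d+m\ell)$. A Gaussian vector $\wb_j$ contributes $\|\ub_j\|^2/2$. The lemma now follows from the data-processing inequality
\begin{align*}
\KL(\widetilde\Pi\|\Pi)\ge-\widetilde\Pi(L\le\lambda)\log\Pi(L\le\lambda)-\log2.
\end{align*}
\end{proof}

The next lemma combines a classifier for the clusters with one neuron for each group of flipped examples.

\begin{lemma}\label{lem:groups}
Suppose that Assumptions~\ref{as:sep}--\ref{as:width} hold, in either data model. Fix $\zeta\in(0,c_0/3]$ and put $\beta=(2+3\zeta)\epsilon$. With high probability over the sample, the following holds. Let $\cN$ be partitioned into $J\le m-2K-1$ groups $G_j$, each with a common observed label $y_{G_j}$. Let $\ub_1,\dots,\ub_J$ satisfy, uniformly in $i\in[n]$ and $j\in[J]$,
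\begin{align}\label{eq:groups}
\|\ub_j\|=o(\sqrt d),\qquad\langle\ub_j,\xb_i\rangle/\sqrt d=\beta\,\mathbf 1\{i\in G_j\}+o(\epsilon).
\end{align}
Then
\begin{align*}
-\log\Pi(L\le\lambda)\le(1+o(1))\Big(\frac12\sum_j\|\ub_j\|^2+J\epsilon^2\Big)+o(n\epsilon^2).
\end{align*}
\end{lemma}

\begin{proof}
For each $k$ with $\tilde y_k=-1$, take the hyperplane that bisects the segment from $\bmu_k$ to its projection on the convex hull of the positive means. This gives an affine function $p_k(\xb)=\langle\vb_k,\xb\rangle-t_k$ with $\|\vb_k\|=1$ and $|t_k|\le\sqrt d$. It is at least $(1+c_0)\epsilon$ at $\bmu_k$ and at most $-(1+c_0)\epsilon$ at every positive mean. With high probability, $|\langle\vb_k,\bxi_i\rangle|\le C\sqrt\ell=o(\epsilon)$ for all $i$ and $k$. Then $p_k\ge2\zeta\epsilon$ on the training balls of cluster $k$, and $p_k\le0$ on those of positive clusters. Define
\begin{align*}
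g_0=\zeta\epsilon-\sum_{k:\,\tilde y_k=-1}\big(\sigma(p_k)-\sigma(p_k-2\zeta\epsilon)\big).
\end{align*}
Each summand lies in $[0,2\zeta\epsilon]$. Hence $|g_0|\le2K\zeta\epsilon$ everywhere, and $\tilde y_{k_i}g_0\ge\zeta\epsilon$ on $\cB_\epsilon(\xb_i)$. The function $g_0$ uses at most $2K+1$ deterministic neurons, one of them for the constant term.

Now draw $\wb_j\sim N(\ub_j,\Ib)$ independently, and set $h_j(\xb)=\langle\wb_j,\xb\rangle/\sqrt d-(1+\zeta)\epsilon$. With high probability, for all $i$ and $j$,
\begin{align*}
\|\wb_j\|=(1+o(1))\sqrt d,\qquad|\langle\wb_j-\ub_j,\xb_i\rangle|/\sqrt d\le C\sqrt\ell=o(\epsilon).
\end{align*}
So on $\cB_\epsilon(\xb_i)$ the function $h_j$ is within $(1+o(1))\epsilon$ of $\beta\mathbf 1\{i\in G_j\}-(1+\zeta)\epsilon$. It follows that $h_j\ge\zeta\epsilon$ on the training balls of $G_j$, and $h_j\le0$ on all other training balls. Let
\begin{align*}
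g=g_0+(2K+1)\sum_{j=1}^Jy_{G_j}\,\sigma(h_j).
\end{align*}
On the ball of a clean example, $y_ig=y_ig_0\ge\zeta\epsilon$. On the ball of a flipped example, $y_ig\ge-2K\zeta\epsilon+(2K+1)\zeta\epsilon=\zeta\epsilon$. Apply Lemma~\ref{lem:embed} with $J_0\le2K+1$. Half the sum of the squared biases is at most $O(d)+J\epsilon^2$, and $(d+m)\ell=o(n\epsilon^2)$ by assumption.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}(a)]
The assumptions give $1+n/m\ll d/\epsilon^2$. Choose an integer $s$ with
\begin{align*}
1+n/m\ll s\ll d/\epsilon^2 .
\end{align*}
Without looking at the $\bxi_i$, split $\cN$ into $J\le n/s+2$ groups of size at most $s$, each with a common label. Since $m\to\infty$, we have $J=o(m)$ and $J=o(n)$. Fix $\zeta\in(0,c_0/3]$ and put
\begin{align*}
\ub_j=\frac\beta{\sqrt d}\sum_{l\in G_j}\bxi_l .
\end{align*}
Since $d\gg\ell$, concentration of $\chi^2_d$ gives, with high probability, $\|\ub_j\|^2=(1+o(1))\beta^2|G_j|=o(d)$ for all $j$. Next,
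\begin{align*}
\frac{\langle\ub_j,\xb_i\rangle}{\sqrt d}=\frac\beta d\langle\bxi_i,\xb_i\rangle\mathbf 1\{i\in G_j\}+\frac\beta d\sum_{l\in G_j\setminus\{i\}}\langle\bxi_l,\xb_i\rangle .
\end{align*}
With high probability $\langle\bxi_i,\xb_i\rangle=d+O(\sqrt{d\ell})$ for all $i$. Given $\xb_i$, the last term is a centered Gaussian of variance at most $\beta^2s\|\xb_i\|^2/d^2\le9\beta^2s/d=o(1)$. By a union bound it is at most $\sqrt\ell=o(\epsilon)$ in absolute value for all $i$ and $j$, with high probability. So \eqref{eq:groups} holds. As $|\cN|=(\eta+o(1))n$, Lemma~\ref{lem:groups} gives
\begin{align*}
-\log\Pi(L\le\lambda)\le\big(\tfrac12(2+3\zeta)^2\eta+o(1)\big)n\epsilon^2 .
\end{align*}
Since $\zeta$ can be an arbitrarily small constant, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}(b)]
Fix $\zeta\in(0,1/3]$. Put $\tau_*=(1-2\eta)\epsilon$ and $\beta_i=(1+3\zeta)\epsilon-\tau_*y_i\tilde y_{k_i}$. Thus $\beta_i=(2\eta+3\zeta)\epsilon$ for clean examples and $\beta_i=(2-2\eta+3\zeta)\epsilon$ for flipped ones. With high probability,
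\begin{align*}
\sum_i\beta_i^2=\big(4\eta(1-\eta)+O(\zeta)+o(1)\big)n\epsilon^2 .
\end{align*}
Define
\begin{align*}
\ub=\frac{\tau_*\sqrt d}{\|\bmu\|^2}\,\bmu+\frac1{\sqrt d}\sum_l\beta_ly_l\bxi_l .
\end{align*}
The first term has squared norm at most $\epsilon^2d/\|\bmu\|^2=o(n\epsilon^2)$. Hence, with high probability, $\|\ub\|^2=(1+o(1))\sum_i\beta_i^2=o(d)$. Moreover,
\begin{align*}
\frac{y_i\langle\ub,\xb_i\rangle}{\sqrt d}=\tau_*y_i\tilde y_{k_i}+\frac{\tau_*y_i\langle\bmu,\bxi_i\rangle}{\|\bmu\|^2}+\frac{\beta_i\langle\bxi_i,\xb_i\rangle}d+\frac{y_i}d\sum_{l\ne i}\beta_ly_l\langle\bxi_l,\xb_i\rangle .
\end{align*}
The second term is a centered Gaussian of variance at most $\epsilon^2/\|\bmu\|^2=o(1)$. Given $\xb_i$ and the labels, the fourth is a centered Gaussian of variance $O(n\epsilon^2/d)=o(1)$. The third is $(1+o(1))\beta_i$. So, with high probability, the left side equals $(1+3\zeta+o(1))\epsilon$ for all $i$.

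Draw $\wb\sim N(\ub,\Ib)$ and $\wb'\sim N(\mathbf 0,\Ib)$ independently. Let $h(\xb)=\langle\wb,\xb\rangle/\sqrt d$ and $h'(\xb)=\langle\wb',\xb\rangle/\sqrt d$. As in Lemma~\ref{lem:groups}, with high probability $2\zeta\epsilon\le y_ih\le4\epsilon$ and $|h'|\le2\epsilon$ on each $\cB_\epsilon(\xb_i)$. On these balls both neurons of
\begin{align*}
g=\sigma(h+4\epsilon)-\tfrac\zeta2\,\sigma(h'+8\epsilon/\zeta)
\end{align*}
are active, so $g=h-\zeta h'/2$ and $y_ig\ge\zeta\epsilon$. Lemma~\ref{lem:embed} with $J_0=0$ gives
\begin{align*}
-\log\Pi(L\le\lambda)\le\tfrac{1+o(1)}2\|\ub\|^2+O(\epsilon^2/\zeta^2+m\ell)=\big(2\eta(1-\eta)+O(\zeta)+o(1)\big)n\epsilon^2 .
\end{align*}
Again $\zeta$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}(c)]
Let $\vb_j$ be the rows of $\Wb_1$ and let $\bm\phi_j=(\sigma(\langle\vb_j,\bar\xb_i\rangle))_{i\le n}$. Under $\Pi$ and given $\Wb_1$, the vector $\mathbf F=(f_{\btheta}(\xb_i))_{i\le n}$ has law $N(\mathbf 0,\mathbf G)$ with $\mathbf G=\sum_j\bm\phi_j\bm\phi_j^\top$. We first show that $\mathbf G\succeq cm\Ib$.

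Let $\mathbf M=(\langle\bar\xb_i,\bar\xb_l\rangle)_{i,l}$, and note that $1\le\|\bar\xb_i\|^2\le10$. Write $\circ q$ for the entrywise power. The Hermite expansion of $\sigma$ gives
\begin{align*}
\EE_{\vb_j}\,\bm\phi_j\bm\phi_j^\top=\sum_{q\ge0}\hat\sigma_q^2\,\bm\Delta_q\mathbf M^{\circ q}\bm\Delta_q,\qquad\bm\Delta_q=\mathrm{diag}\big(\|\bar\xb_i\|^{1-q}\big),
\end{align*}
where $\hat\sigma_q\ne0$ for all even $q$ \citep{daniely2016}. Every summand is positive semidefinite. Let $\mathbf P$ project onto the orthogonal complement of the means, and let $\mathbf M_0=(\langle\mathbf P\bxi_i,\mathbf P\bxi_l\rangle/d)_{i,l}$. Then $\mathbf M\succeq\mathbf M_0\succeq0$, so $\mathbf M^{\circ q}\succeq\mathbf M_0^{\circ q}$ by the Schur product theorem. With high probability, $\mathbf M_0$ has diagonal entries $1+o(1)$ and off-diagonal entries $O(\sqrt{\ell/d})$. Fix an even $q>2A$. Since $n(C\ell/d)^{q/2}\to0$, we get $\mathbf M_0^{\circ q}\succeq\Ib/2$. Hence $\EE\,\bm\phi_j\bm\phi_j^\top\succeq4c\Ib$ for a constant $c$.

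Replace $\bm\phi_j$ by zero when $\|\bm\phi_j\|_\infty>C\sqrt\ell$. For large $C$ this has probability at most $n^{-4}$. Since $\EE\|\bm\phi_j\|^4=O(n^2)$, the Cauchy--Schwarz inequality shows that the expected matrix changes by $O(1/n)$ in norm. The truncated summands have norm $O(n\ell)$. By Lemma~\ref{lem:chernoff}, $\mathbf G\succeq cm\Ib$ except with probability $n\exp(-\Omega(m/(n\ell)))=o(1)$. Concentration of $\chi_m^2$ also gives $\max_iG_{ii}\le20m$ with high probability.

Fix such a $\Wb_1$. Let $T=[-\sqrt m,\sqrt m]^n$ and $\mathbf z=2\sqrt m\,(y_i)_{i\le n}$. A change of variables and the symmetry of $T$ give
\begin{align*}
\PP(\mathbf F\in\mathbf z+T)=e^{-\mathbf z^\top\mathbf G^{-1}\mathbf z/2}\,\EE\big[\mathbf 1_T(\mathbf F)\cosh(\mathbf z^\top\mathbf G^{-1}\mathbf F)\big]\ge e^{-2n/c}\,\PP(\mathbf F\in T).
\end{align*}
By Lemma~\ref{lem:sidak}, $\PP(\mathbf F\in T)\ge e^{-Cn}$. On $\{\mathbf F\in\mathbf z+T\}$ every $y_if_{\btheta}(\xb_i)$ is at least $\sqrt m\ge\log(n/\lambda)$, so $L\le\lambda$. Integrating over $\Wb_1$ proves the claim.
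\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}(d)]
By \eqref{eq:conc}, every $1$-Lipschitz function of $\bxi$ has variance at most one within a cluster. Hence $\kappa d-1\le(\EE\|\bxi\|)^2\le d$. Further applications of \eqref{eq:conc} show that, with high probability, for all $i\ne l$,
\begin{align*}
\|\bxi_i\|^2\ge\kappa d/2,\qquad|\langle\bxi_i,\bmu_{k_i}\rangle|\le C\sqrt{d\ell},\qquad|\langle\bxi_i,\xb_l\rangle|\le C\sqrt{d\ell}.
\end{align*}
These bounds do not involve the labels. Also $|\cN|\le2\eta n\le m-2K-1$ with high probability. Put each $i\in\cN$ in its own group, take $\zeta=c_0/3$, and let $\ub_i=\beta\sqrt d\,\bxi_i/\|\bxi_i\|^2$. Then \eqref{eq:groups} holds, and $\|\ub_i\|^2/2\le9\epsilon^2/\kappa$ because $\beta\le3\epsilon$. Lemma~\ref{lem:groups} gives
\begin{align*}
-\log\Pi(L\le\lambda)\le2\eta n(9/\kappa+1)\epsilon^2+o(n\epsilon^2)\le(20\eta/\kappa+o(1))n\epsilon^2 .
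\end{align*}
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Theorem 1.1 in \citealp{fathi2018}]\label{lem:fathi}
Let $\nu$ and $\nu'$ be probability measures on $\RR^d$, and suppose that $\nu$ has mean zero. Then
\begin{align*}
W_2(\nu,\nu')^2\le2\KL(\nu\|\gamma)+2\KL(\nu'\|\gamma).
\end{align*}
\end{lemma}
This is the dual form of the functional Blaschke--Santal\'o inequality. The case $\nu=\gamma$ is due to \citet{talagrand1996}.

\begin{lemma}[Ergodicity; see \citealp{lee2021,bogachev2015}]\label{lem:erg}
Let $\lambda>0$, and let $U$ be locally Lipschitz with $\langle\btheta,\nabla U(\btheta)\rangle\ge c\|\btheta\|^2-C$ almost everywhere. From every initial point, the equation $\mathrm d\btheta_t=-\nabla U(\btheta_t)\mathrm dt+\sqrt{2\lambda}\,\mathrm d\mathbf B_t$ has a unique non-explosive solution. Its law converges on every Borel set to the probability measure with density proportional to $e^{-U/\lambda}$.
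\end{lemma}

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp2012}]\label{lem:chernoff}
Let $\mathbf X_j$ be independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\sum_j\EE\mathbf X_j\succeq a\Ib$. Then $\sum_j\mathbf X_j\succeq(a/2)\Ib$ with probability at least $1-ne^{-a/(8R)}$.
\end{lemma}

\begin{lemma}[\citealp{sidak1967}]\label{lem:sidak}
For a centered Gaussian vector $\mathbf F\in\RR^n$ and $a>0$, we have $\PP(\max_i|F_i|\le a)\ge\prod_i\PP(|F_i|\le a)$.
\end{lemma}

\end{document}
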